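# Rate-Preserving Projected Variants of Stationary Methods and a Sharp Barrier for Newton-Type Methods for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-gap function allows unconstrained methods to be applied to the variational inequality problem (VIP) at the cost of projections onto the feasible set. This paper determines, for two families of methods, how much speed can be kept when that set is an arbitrary closed convex set.

The first family consists of linear multistep methods with constant scalar coefficients and one function evaluation per step. Suppose that such a method solves equations at a uniform linear rate on a class of Lipschitz mappings with natural dimension-free closure properties. We show that it has a variant with one projection per step that solves the VIP with an arbitrarily small loss in the rate. There is no loss if the class contains the gradients of all functions with curvature in some positive interval and the variant may use an infinite, geometrically fading memory. In this form we prove a conjecture of Lessard, Recht and Packard and extend it to nonsymmetric mappings.

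Newton's method has no such variant. Let $M$ be a nonscalar positive definite matrix, and let $\sec^2\phi$ be the least ratio of the parameters for which the D-gap function of $Mx+q$ is always convex. For every $\theta'<\tan(\phi/2)$ we construct a VIP in a fixed dimension, with matrix $\mathrm{diag}(M,\dots,M)$ and a random feasible set. On it, every method that learns the set through projections and their generalized Jacobians almost surely has R-factor at least $\theta'$ per projection. The Peaceman–Rachford method attains $\tan(\phi/2)$.

**Key Words.** Variational inequality problems, D-gap function, projection method, linear convergence, generalized Jacobian, lower bound.

## 1. Introduction

Let $S\subseteq\Re^n$ be nonempty, closed and convex, with projection operator $\Pi_S$, and let $F:\Re^n\to\Re^n$ be continuous. The variational inequality problem (VIP) asks for a point $x^*\in S$ with

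$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in S .$$

For $S=\Re^n$ it is the equation $F(x)=0$.

One would like to solve the VIP by methods designed for unconstrained problems. For this purpose Peng [14] and Yamashita, Taji and Fukushima [22] introduced the D-gap function

$$g_{\alpha\beta}=f_\alpha-f_\beta,\qquad f_\gamma(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\},\qquad 0<\alpha<\beta, \tag{1.1}$$

where $f_\gamma$ is the regularized gap function [3]. A value of $g_{\alpha\beta}$ costs two projections. Sun, Fukushima and Qi [17] built a generalized Hessian of $g_{\alpha\beta}$ from generalized Jacobians of $\Pi_S$. They obtained superlinear convergence when this Hessian is positive definite and $S$ is given by finitely many smooth convex inequalities satisfying the constant rank constraint qualification. They also found a condition under which $g_{\alpha\beta}$ is strongly convex for affine $F$.

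The question behind this work is how much of the speed of an unconstrained method can be retained when $S$ is handled only through projections. We study it for arbitrary closed convex sets and two families of methods.

The first family consists of the *stationary* methods, whose new iterate is a fixed linear combination of earlier iterates and function values. Projecting each iterate does not work in general. For example, let $\sigma=\sqrt3/2$ and

$$x^k=3\sigma x^{k-1}-3\sigma^2x^{k-2}+\sigma^3x^{k-3}+(1-\sigma)^3\big(x^{k-1}-F(x^{k-1})\big). \tag{1.2}$$

This iteration converges linearly for $F(x)=x$. Let $S$ be the unit disc in $\Re^2=\mathbb C$. If $x^j=e^{\mathrm ij\pi/6}$ for $j<k$, then the right-hand side of (1.2) is $\frac98e^{\mathrm ik\pi/6}$, because $(1-\sigma e^{-\mathrm i\pi/6})^3=-\frac18$. So the projected iteration cycles on the unit circle, although $x^*=0$.

Lessard, Recht and Packard [7] conjectured that, in smooth strongly convex minimization, every convergent stationary method has some proximal variant with the same rate; see also the account in [8]. Li, Lestas and Nagahara [8] proved this for rate bounds that are certified by a quadratic Lyapunov function obtained from integral quadratic constraints. Methods with delays are treated in [9], and the necessity of such certificates is left open in both papers. Bok and Altschuler [2] transfer certain sublinear bounds, up to constant factors and subject to conditions checked for each method. An optimal method for strongly convex composite minimization is constructed directly in [19]. All these results concern gradient mappings.

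Theorem 4.1 needs neither a certificate nor symmetry. It applies to every class of mappings with the closure properties in Section 2, including the strongly monotone Lipschitz mappings with given constants. It turns every stationary method that converges at a uniform linear rate into a method for the VIP with one projection per step. With finite memory the loss in the rate is arbitrarily small. With infinite fading memory there is no loss, provided that the class contains the gradients of all functions with curvature in some positive interval. Methods with varying or adaptive coefficients are not covered.

The second family consists of the Newton-type methods. Newton's method can fail for Lipschitz equations [6], and $\Pi_S$ need not be directionally differentiable [16]. These facts leave open the possibility of a better generalized Jacobian or a better method. Theorem 6.1 excludes this possibility, even when $F$ is linear and known and the method is randomized. It also identifies the best R-factor that can be guaranteed in all dimensions, which is determined by the convexity condition of [17]. The lower bounds of [1, 21] for second-order and proximal oracles need a dimension that grows with the number of steps, so they do not rule out asymptotic superlinear convergence. In Theorem 6.1 the dimension is fixed and the number of steps is infinite.

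In Section 2 we define the projected variant. Its coefficients are constructed in Section 3, and its convergence is proved in Section 4. In Section 5 we compute the convexity threshold of $g_{\alpha\beta}$ and the rate that goes with it. In Section 6 we prove the matching lower bound. Sections 5 and 6 are independent of Sections 2–4 and reuse some letters.

## 2. A projected variant of a stationary method

Let $\mathcal F$ be a class of mappings $F:\Re^n\to\Re^n$, where $n$ varies over the positive integers. We call $\mathcal F$ *admissible* if the following conditions hold.

**(A1)** The members of $\mathcal F$ have a common Lipschitz constant, and $\mathcal F$ contains the mapping $x\mapsto\lambda x$ on $\Re$ for some $\lambda>0$.

**(A2)** If $F\in\mathcal F$, the matrix $Q$ has orthonormal columns, $t>0$, and $\bar x,q$ are vectors of suitable sizes, then $x\mapsto t^{-1}Q^TF(tQx+\bar x)+q$ belongs to $\mathcal F$.

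**(A3)** If $F,G\in\mathcal F$, then $F\oplus G:(x,y)\mapsto(F(x),G(y))$ belongs to $\mathcal F$.

Condition (A2) is natural here, since the VIP on an affine subspace is the equation $Q^TF(Qx+\bar x)=0$. For $0<\mu\le L$, the class $\mathcal G_{\mu,L}$ of $L$-Lipschitz gradients of $\mu$-strongly convex functions is admissible. So is the class of all $\mu$-strongly monotone $L$-Lipschitz mappings.

Let $a(\zeta)=\sum a_j\zeta^j$ and $b(\zeta)=\sum b_j\zeta^j$ be real polynomials of degree at most $l$, with $a(0)=1$, $a(1)=0$ and $b(0)=0$. They define the *stationary method*

$$x^k=-\sum_{j=1}^l\big[a_jx^{k-j}+b_jF(x^{k-j})\big],\qquad k=1,2,\dots \tag{2.1}$$

Written in terms of the points where $F$ is evaluated, the gradient, heavy-ball, Nesterov, triple momentum [20] and Popov [15] methods with constant parameters have this form. It is the input–output form of the explicit state-space methods with scalar coefficients in [7, 8].

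We say that (2.1) has *rate* $\sigma>0$ on $\mathcal F$ if there is a constant $C$ such that

$$\|x^k-x^*\|\le C\sigma^k\max_{-l<j\le0}\|x^j-x^*\|,\qquad k\ge1, \tag{2.2}$$

for every $F\in\mathcal F$, every zero $x^*$ of $F$ and all starting points. The infimum $\rho$ of the rates is the *worst-case factor*. Through the end of Section 4, $\mathcal F$ is admissible and $\rho<1$. We put $1/\rho=\infty$ if $\rho=0$.

Let $u(\zeta)=\sum_{j\ge0}u_j\zeta^j$ and $v(\zeta)=\sum_{j\ge0}v_j\zeta^j$ have real, absolutely summable coefficients, with $u_0=v_0=1$ and $u(1)>0$. Given bounded starting values $(x^j,w^j)_{j\le0}$, the *projected variant* of (2.1) is

$$\begin{aligned}
\bar x^k&=-\sum_{j=1}^l\big[a_jx^{k-j}+b_jF(x^{k-j})\big],\\
y^k&=\Pi_S\Big(\frac1{u(1)}\Big[\bar x^k+\sum_{j\ge1}\big(u_jx^{k-j}+v_jw^{k-j}\big)\Big]\Big),\\
x^k&=u(1)y^k-\sum_{j\ge1}u_jx^{k-j},\qquad w^k=\bar x^k-x^k .
\end{aligned}\tag{2.3}$$

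Each step uses one new value of $F$ and one projection. The memory is finite if $u$ and $v$ are polynomials, and $u=v=1$ gives plain projection of each iterate.

Write $(ux)^k=\sum_ju_jx^{k-j}$, and similarly for other series. The expression in square brackets in the second line of (2.3) equals $(ux)^k+(vw)^k$. Hence, with $N_S$ denoting the normal cone, (2.3) says that for $k\ge1$,

$$(ax+bF(x))^k=-w^k,\qquad y^k=(ux)^k/u(1)\in S,\qquad (vw)^k\in N_S(y^k). \tag{2.4}$$

If $S=\Re^n$ and $w^j=0$ for $j\le0$, then $w^k=0$ for all $k$, and (2.3) is exactly (2.1).

We say that (2.3) has *rate* $\sigma$ on $\mathcal F$ if there is a constant $C$ such that, for $k\ge1$,

$$\|x^k-x^*\|+\|y^k-x^*\|\le C\sigma^kD,\qquad D=\sup_{j\le0}\big(\|x^j-x^*\|+\|w^j+b(1)F(x^*)\|\big), \tag{2.5}$$

for every $F\in\mathcal F$, every closed convex $S$, every solution $x^*$ of the VIP and all starting values. Its worst-case factor is again the infimum of its rates. The case $S=\Re^n$ shows that this factor is at least $\rho$.

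## 3. Multipliers for a stationary method

For $r>1$, let $\ell_r$ be the Hilbert space of two-sided vector sequences with inner product

$$\langle x,y\rangle_r=\sum_{k\in\mathbb Z}r^{2k}\langle x^k,y^k\rangle .$$

We identify $x$ with the function $\sum_kx^k\zeta^k$ on the circle $|\zeta|=r$. Then $\|x\|_r$ is its $L^2$ norm for normalized arc length. A real Laurent series $\psi$ that converges near this circle acts on $\ell_r$ by multiplication, and its adjoint is $\psi(r^2/\zeta)$. Put

$$\mathcal F_0=\{F\in\mathcal F\mid F(0)=0\},\qquad E_F(x)=ax+bF(x),$$

where $F$ is applied termwise. For $F\in\mathcal F_0$, the operator $E_F$ is Lipschitz continuous on $\ell_r$.

We call $(u,v)$ a *multiplier pair of radius $r$* if $u$ and $v$ have real coefficients, are analytic and zero-free in a neighborhood of $\{|\zeta|\le r\}$, satisfy $u(0)=v(0)=1$, and

$$\langle ux,\,vE_F(x)\rangle_r\ge0\qquad\text{for all }F\in\mathcal F_0,\ x\in\ell_r. \tag{3.1}$$

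Factorized multipliers are a classical sufficient condition for stability [23]. We show that convergence of (2.1) forces them to exist. The use of separation follows the lossless S-procedure [11], and convexity in unrestricted dimension is familiar from performance estimation [18]. The additional observation is that, by (A2), a residual which is orthogonal to all the iterates can be removed.

**Lemma 3.1** *Let $1<r<1/\rho$. There is a real Laurent polynomial $\psi$ such that*

$$\langle x,\psi E_F(x)\rangle_r\ge\|x\|_r^2\qquad\text{for all }F\in\mathcal F_0,\ x\in\ell_r. \tag{3.2}$$

**Proof.** Take $\sigma\in(\rho,1/r)$ and $C$ as in (2.2). Choose $N\ge1$ with $C(\sigma r)^Nr^{l}<1$, and put $K=N+l$. For $F\in\mathcal F_0$ and finitely supported $x$ with $\|x\|_r=1$, let

$$\kappa(F,x)=\big(\langle x,\zeta^jE_F(x)\rangle_r\big)_{|j|\le K}\in\Re^{2K+1}.$$

The set $\mathcal K$ of these vectors is convex. Indeed, let $0<t<1$ and write $F_t(\cdot)=\sqrt t\,F(\cdot/\sqrt t)$. Then $F_t\oplus G_{1-t}\in\mathcal F_0$ by (A2) and (A3), and

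$$t\kappa(F,x)+(1-t)\kappa(G,y)=\kappa\big(F_t\oplus G_{1-t},\,(\sqrt t\,x,\sqrt{1-t}\,y)\big).$$

We claim that $0\notin\mathrm{cl}\,\mathcal K$. Given $(F,x)$, let $J=\{1-l,\dots,N\}$. Let $I$ be the finite set of all $i$ such that $x^{i+k}\ne0$ for some $k\in J$. Define

$$X^k=(r^ix^{i+k})_{i\in I}\quad(k\in J),\qquad \Phi=\bigoplus_{i\in I}r^iF(r^{-i}\,\cdot)\in\mathcal F_0,$$

$$R^k=\sum_{j=0}^l\big[a_jX^{k-j}+b_j\Phi(X^{k-j})\big]=\big(r^iE_F(x)^{i+k}\big)_{i\in I}\quad(1\le k\le N).$$

Then, for $j\in J$ and $1\le k\le N$,

$$\|X^j\|=r^{-j},\qquad \langle X^j,R^k\rangle=r^{-2j}\langle x,\zeta^{j-k}E_F(x)\rangle_r. \tag{3.3}$$

Let the columns of $Q$ be an orthonormal basis of the span of the $X^j$. Replacing $X^j$, $\Phi$ and $R^k$ by $Q^TX^j$, $Q^T\Phi(Q\,\cdot)$ and $Q^TR^k$ preserves (3.3). So we may assume that the dimension is at most $K$.

Suppose that $\kappa(F_\nu,x_\nu)\to0$, and apply this construction for each $\nu$. Along a subsequence the dimension is constant and $X_\nu^j\to X^j$ for all $j\in J$. Let $V$ be the span of the limits, and let $P$ be the orthogonal projector onto $V$. The vectors $R_\nu^k$ are bounded by (A1), so (3.3) gives $PR_\nu^k\to0$.

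In an orthonormal basis of $V$, the mapping $\Psi_\nu=P\Phi_\nu|_V$ belongs to $\mathcal F_0$. By (A1),

$$\sum_{j=0}^l\big[a_jX^{k-j}+b_j\Psi_\nu(X^{k-j})\big]\to0,\qquad1\le k\le N .$$

Run (2.1) for $\Psi_\nu$ from $X^{1-l},\dots,X^0$. By (A1) and induction on $k\le N$, its $k$th iterate tends to $X^k$ as $\nu\to\infty$. So (2.2) yields $r^{-N}\le C\sigma^Nr^{l-1}$, contrary to the choice of $N$. The claim follows.

By strict separation there are numbers $\psi_j$, $|j|\le K$, with $\sum_j\psi_j\kappa_j\ge1$ on $\mathcal K$. This is (3.2) for finitely supported $x$ of norm one. The general case follows by the rescaling in (A2) and by density. □

**Lemma 3.2** *We have $b(1)>0$. For every $r\in(1,1/\rho)$ there is a multiplier pair of radius $r$ consisting of polynomials.*

**Proof.** Put $c=a+\lambda b$, with $\lambda$ as in (A1). If $c(\zeta_0)=0$, then the real and imaginary parts of $\zeta_0^{-k}$ satisfy (2.1) for $F(x)=\lambda x$. So $c$ has no zeros in $|\zeta|<1/\rho$. Since $c(0)=1$, we get $\lambda b(1)=c(1)>0$.

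For the same $F$, inequality (3.2) gives $\mathrm{Re}(\psi c)\ge1$ on $|\zeta|=r$. Hence $\psi$ does not vanish on this circle and has winding number zero there. The polynomial $\zeta^K\psi(\zeta)$ therefore has exactly $K$ zeros $\zeta_1,\dots,\zeta_K$ in $|\zeta|<r$, counted with multiplicity. Put $u(\zeta)=\prod_i(1-\zeta_i\zeta/r^2)$. Then

$$\psi(\zeta)=\gamma\,u(r^2/\zeta)\,v(\zeta),$$

where $\gamma$ is real, and $u,v$ are real polynomials without zeros in $|\zeta|\le r$ that satisfy $u(0)=v(0)=1$.

On the circle, $\psi c=\gamma|u|^2\,vc/u$, so $\gamma\,\mathrm{Re}(vc/u)>0$ there. The mean value of $vc/u$ over the circle is $1$, and hence $\gamma>0$. Now (3.2) implies (3.1). □

Call a sequence *left bounded* if $\sup_{k\le0}\|x^k\|<\infty$.

**Lemma 3.3** *Let $(u,v)$ be a multiplier pair of radius $r$. For every $F\in\mathcal F_0$, every left bounded $x$ and every integer $T$,*

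$$\Sigma_T:=\sum_{k\le T}r^{2k}\big\langle(ux)^k,(vE_F(x))^k\big\rangle\ge0. \tag{3.4}$$

*Moreover, $(u,v)$ is a multiplier pair of every radius $s\in(1,r)$.*

**Proof.** Replace the terms of $ux$ with $k>T$ by zero, and multiply the result by $1/u$. This gives a sequence $\tilde x\in\ell_r$ that agrees with $x$ for $k\le T$. Inequality (3.1) for $\tilde x$ is (3.4).

For finitely supported $x$ and $t=s^2/r^2$, interchanging the sums gives

$$\langle ux,vE_F(x)\rangle_s=(1-t)\sum_{T\in\mathbb Z}t^T\Sigma_T\ge0.$$

The second assertion follows by density. □

The next lemma lets us pass to the critical radius.

**Lemma 3.4** *Suppose that $\mathcal F\supseteq\mathcal G_{\mu,L}$ for some $0<\mu<L$. Then there are functions $u,v$, analytic in $|\zeta|<1/\rho$, that form a multiplier pair of every radius $s\in(1,1/\rho)$.*

**Proof.** Take $\lambda=(\mu+L)/2$ and $c=a+\lambda b$. Let $r_\nu\uparrow1/\rho$, and let $(u_\nu,v_\nu)$ be the pair of radius $r_\nu$ constructed in Lemma 3.2. The function $H_\nu=v_\nu c/u_\nu$ satisfies $H_\nu(0)=1$ and $\mathrm{Re}\,H_\nu>0$ on $|\zeta|\le r_\nu$. Hence

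$$|H_\nu(\zeta)|\le\frac{r_\nu+|\zeta|}{r_\nu-|\zeta|}.$$

Fix $s\in(1,1/\rho)$. There is a constant $h$ such that $|H_\nu|\le h$ on $|\zeta|\le s$ for all large $\nu$. We show that $B_\nu=\|v_\nu b\|_s$ is also bounded.

Choose a smooth function $\varphi$ on $\Re^3$, supported in the open unit ball about $(1,1,0)$, with $\|\nabla^2\varphi\|\le(L-\mu)/2$ and $\nabla\varphi(1,1,0)=(0,0,\varepsilon)$ for some $\varepsilon>0$. Then $F(x)=\lambda x+\nabla\varphi(x)$ belongs to $\mathcal F_0$. Let $x\in\ell_s$ be the sequence whose three components are

$$\frac1{u_\nu(\zeta)},\qquad\frac1{u_\nu(s^2/\zeta)},\qquad-\frac{v_\nu(\zeta)b(\zeta)}{B_\nu u_\nu(\zeta)} .$$

Each component of $u_\nu x$ has norm one, and $x^0=(1,1,0)$. The first component of $x^k$ vanishes for $k<0$, and the second vanishes for $k>0$. So $\nabla\varphi(x^k)=0$ for all $k\ne0$, and $E_F(x)=cx+(0,0,\varepsilon b)$. By Lemma 3.3,

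$$0\le\langle u_\nu x,v_\nu E_F(x)\rangle_s=\langle u_\nu x,H_\nu u_\nu x\rangle_s-\varepsilon B_\nu\le3h-\varepsilon B_\nu .$$

Since $s$ was arbitrary, the functions $v_\nu b$ are bounded on compact subsets of $|\zeta|<1/\rho$. As $b\not\equiv0$, the maximum principle shows the same for $v_\nu$.

By Montel's theorem, $v_\nu\to v$ and $H_\nu\to H$ locally uniformly along a subsequence. Both limits equal $1$ at the origin, so they are zero-free by Hurwitz's theorem. Thus $u_\nu\to u=vc/H$ locally uniformly, and $u$ is zero-free. For each $s$, inequality (3.1) with radius $s$ passes to the limit. □

## 4. Global linear convergence of the projected variant

**Lemma 4.1** *If $(u,v)$ is a multiplier pair of radius $r$, then (2.3) has rate $1/r$ on $\mathcal F$.*

**Proof.** The numbers $u(1)$ and $v(1)$ are positive, since $u$ and $v$ do not vanish on $[0,1]$. The constants in $O(\cdot)$ below depend only on $a,b,u,v,r$ and the Lipschitz constant of $\mathcal F$. Put

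$$\xi^k=x^k-x^*,\qquad\omega^k=w^k+b(1)F(x^*),\qquad G=F(x^*+\cdot)-F(x^*)\in\mathcal F_0 .$$

By (2.4) and $a(1)=0$, the sequence $E_G(\xi)+\omega$ vanishes for $k\ge1$. For $k\le0$ it is $O(D)$. Define

$$\eta=u\xi,\qquad e=vE_G(\xi),\qquad d=e+v\omega .$$

For $k\ge1$ we have $\|d^k\|\le O(D)\sum_{j\ge k}|v_j|$. Since $v$ is analytic beyond radius $r$,

$$\Delta:=\sum_{k\ge1}r^k\|d^k\|=O(D).$$

Also, for $k\ge1$ we have $\eta^k=u(1)(y^k-x^*)$ and

$$\langle y^k-x^*,(v\omega)^k\rangle=\langle y^k-x^*,(vw)^k\rangle+v(1)b(1)\langle y^k-x^*,F(x^*)\rangle\ge0. \tag{4.1}$$

Here the first term is nonnegative by (2.4), and the second because $x^*$ solves the VIP. Therefore

$$\langle\eta^k,e^k\rangle\le\|\eta^k\|\,\|d^k\|,\qquad k\ge1. \tag{4.2}$$

Let $\Sigma_T$ be the sum (3.4) for $G$ and $\xi$. Then $\Sigma_0=O(D^2)$. Fix $T\ge1$, and replace the single term $\xi^T$ by $\xi^T-\frac12\eta^T$. Because $u_0=v_0=a_0=1$ and $b_0=0$, this changes $\eta^T$ to $\frac12\eta^T$ and $e^T$ to $e^T-\frac12\eta^T$. Earlier terms are unchanged. Lemma 3.3 for the modified sequence gives

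$$0\le\Sigma_{T-1}+r^{2T}\Big(\tfrac12\langle\eta^T,e^T\rangle-\tfrac14\|\eta^T\|^2\Big).$$

Put $Y_T=\max_{1\le k\le T}r^k\|\eta^k\|$. By (4.2), we get $r^{2T}\|\eta^T\|^2\le4\Sigma_0+4\Delta Y_T$. Since $Y_T$ is nondecreasing,

$$Y_T^2\le4\Sigma_0+4\Delta Y_T. \tag{4.3}$$

Hence $Y_T=O(D)$, uniformly in $T$. This proves the bound for $y^k$, and shows that $\|\eta^k\|=O(Dr^{-k})$ for all $k\in\mathbb Z$. Finally $\xi=(1/u)\eta$, and $1/u$ is analytic beyond radius $r$. So $\|\xi^k\|=O(Dr^{-k})$. □

**Theorem 4.1** *Let $\mathcal F$ be admissible, and let the stationary method (2.1) have worst-case factor $\rho<1$ on $\mathcal F$.*

*(i) For every $\sigma\in(\rho,1)$ there are polynomials $u,v$ such that the projected variant (2.3) has rate $\sigma$ on $\mathcal F$.*

*(ii) If $\mathcal F\supseteq\mathcal G_{\mu,L}$ for some $0<\mu<L$, then there are $u,v$, analytic in $|\zeta|<1/\rho$, such that the worst-case factor of (2.3) on $\mathcal F$ is exactly $\rho$.*

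*In both cases $u$ and $v$ are independent of $F$, $S$ and the dimension.*

**Proof.** Part (i) follows from Lemmas 3.2 and 4.1 with $r=1/\sigma$. In part (ii), Lemmas 3.4 and 4.1 show that the factor is at most $\rho$. The reverse inequality was noted after (2.5). □

**Remark 4.1.** In case (ii), start from $x^j=x^0$ and $w^j=-b(1)F(x^0)$ for all $j\le0$. Then $\Delta=0$, and $\Sigma_0$ is a geometric series. Letting $r\uparrow1/\rho$ in (4.3) gives a bound at the critical rate itself:

$$\|y^k-x^*\|^2\le\frac{4v(1)b(1)}{u(1)(1-\rho^2)}\,\rho^{2k}\,\langle F(x^0)-F(x^*),x^0-x^*\rangle .$$

**Remark 4.2.** The set $S$ enters only through (4.1). Let $A$ be any maximal monotone operator, and replace $\Pi_S$ in (2.3) by $(I+tA)^{-1}$ with $t=v(1)b(1)/u(1)$. Then $(vw)^k\in v(1)b(1)A(y^k)$, so (4.1) holds by monotonicity whenever $0\in F(x^*)+A(x^*)$. Thus Theorem 4.1 holds for these inclusions too.

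The case where $\mathcal F=\mathcal G_{\mu,L}$ and $A$ is a subdifferential is the conjecture of [7] for methods (2.1), with infinite memory allowed in the variant. We do not know whether finite memory and exact equality can always be had together. The pair $(u,v)$ is obtained by separation and compactness, and we give no closed formula for it.

## 5. The convexity threshold of the D-gap function

From now on $F(x)=Mx+q$. The matrix $M\in\Re^{d\times d}$ is positive definite, possibly nonsymmetric, and not a multiple of $I$. Without constraints, Newton's method solves this problem in one step. Define $\phi\in(0,\pi/2)$ and $\theta$ by

$$\cos\phi=\min_{\|p\|=1}\frac{\langle Mp,p\rangle}{\|Mp\|},\qquad\theta=\tan\frac\phi2 . \tag{5.1}$$

The matrix in the next lemma appears in the proof of Theorem 3.1 of [17].

**Lemma 5.1** *Let $0<\alpha<\beta$. The function $g_{\alpha\beta}$ is convex for every $q$ and every $S$ if and only if*

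$$N:=M+M^T-\alpha I-\beta^{-1}M^TM\ \text{ is positive semidefinite.} \tag{5.2}$$

**Proof.** By (1.1), $f_\alpha(x)-\langle Mx,x\rangle+\frac\alpha2\|x\|^2$ is a maximum of affine functions of $x$. Moreover,

$$-f_\beta(x)=-\frac1{2\beta}\|F(x)\|^2+\frac\beta2\,\mathrm{dist}^2\big(x-\beta^{-1}F(x),S\big).$$

So $g_{\alpha\beta}(x)-\frac12\langle Nx,x\rangle$ is convex, and (5.2) is sufficient.

For the converse, let $S=\Re^d_+$. Choose $x$ and $q$ so that $x-\alpha^{-1}F(x)$ has all entries $-1$ and $x-\beta^{-1}F(x)$ has all entries $1$. Near $x$, the maximizer in $f_\alpha$ is $0$ and the distance above vanishes. Hence $\nabla^2g_{\alpha\beta}(x)=N$. □

The following identity is Gustafson's min-max theorem [5]. We include a proof for real spaces.

**Lemma 5.2** $\min_{t>0}\|I-tM\|=\sin\phi$.

**Proof.** The distance from a unit vector $p$ to the line spanned by $Mp$ is the sine of their angle. This gives $\|I-tM\|\ge\sin\phi$ for all $t$.

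The minimum of $\|I-tM\|$ over $t\in\Re$ is attained at some $t>0$. The unit vectors $p$ with $\|p-tMp\|=\|I-tM\|$ form the unit sphere of a subspace. On this sphere, the derivative of $\|p-tMp\|^2$ with respect to $t$ is continuous and even in $p$. If it never vanished, it would have constant sign, and a small change of $t$ would lower the norm. So it vanishes at some $p$. For this $p$, $\|p-tMp\|$ is the distance above, which is at most $\sin\phi$. □

For $\gamma>0$, the VIP is equivalent to the normal map equation $F(\Pi_S(z))+\gamma(z-\Pi_S(z))=0$. Apply Newton's method to it, with the constant matrix $\frac12I$ in place of a generalized Jacobian of $\Pi_S$:

$$y^k=\Pi_S(z^k),\qquad z^{k+1}=z^k-2(M+\gamma I)^{-1}\big[F(y^k)+\gamma(z^k-y^k)\big]. \tag{5.3}$$

This is the Peaceman–Rachford method [10]. The contraction argument below is standard; see [4].

**Theorem 5.1** *The least ratio $\beta/\alpha$ for which $g_{\alpha\beta}$ is convex for all $q$ and $S$ is $\sec^2\phi$. If $(\alpha,\beta)$ attains it and $\gamma=\sqrt{\alpha\beta}$, then for every $S$ the iteration (5.3) satisfies*

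$$\|y^k-x^*\|\le\theta^k\|z^0-z^*\|,\qquad z^*=x^*-\gamma^{-1}F(x^*).$$

**Proof.** Condition (5.2) is equivalent to $\|I-\beta^{-1}M\|^2\le1-\alpha/\beta$. So the first assertion follows from Lemmas 5.1 and 5.2. For an optimal pair, (5.2) reads

$$2\gamma\langle Mx,x\rangle\ge\cos\phi\,\big(\gamma^2\|x\|^2+\|Mx\|^2\big).$$

Equivalently, $\|(M-\gamma I)x\|\le\theta\|(M+\gamma I)x\|$. Now (5.3) can be written as

$$z^{k+1}=-(M-\gamma I)(M+\gamma I)^{-1}(2\Pi_S(z^k)-z^k)-2(M+\gamma I)^{-1}q .$$

Since $2\Pi_S-I$ is nonexpansive, this is a contraction with constant $\theta$. Its fixed point is $z^*$, and $\Pi_S(z^*)=x^*$. □

By Lemma 5.2, $\phi$ does not change when $M$ is replaced by $\mathrm{diag}(M,\dots,M)$.

## 6. A lower bound for Newton-type methods

A *local method* knows $F$ completely and may perform any computation. At step $k=0,1,\dots$ it produces an estimate $x^k$ and a query $z^k$ from the earlier replies and a random seed. The reply consists of $y=\Pi_S(z^k)$ and any further local information. Here "local" means that two sets give the same reply if they coincide near $y$ and have the same constraint functions active at $y$. All rules are assumed measurable, and the seed is independent of $S$.

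The part of $S$ near $y$ determines $\Pi_S$ near $z^k$. So the reply may contain the B-differential and the Clarke Jacobian of $\Pi_S$ at $z^k$. It may also contain the matrices formed from the active constraints in [17].

Our construction uses a chain of hidden directions, as in [12], drawn at random, as in [21]. To stay in a fixed dimension, we confine each new constraint to a shrinking ball. Old queries then become irrelevant, and directions can be used again.

Fix $\tau\in(0,\theta)$. Let $p$ attain the minimum in (5.1), and put $\kappa=\|Mp\|$. For $\delta\in(0,\kappa)$ let

$$e=\frac{\kappa+\delta}{2\kappa}(Mp+\kappa p),\qquad c=\frac{\kappa-\delta}{2\kappa}(Mp-\kappa p),\qquad A=\|e\|+\|c\| .$$

Then $\langle e,c\rangle=0$ and $e+c=Mp+\delta p$. Since $\tau^2<(1-\cos\phi)/(1+\cos\phi)$, we can fix $\delta$ so small that

$$2\varepsilon:=-\langle c,p\rangle-\tau^2\langle e,p\rangle=\frac{\kappa-\delta}2(1-\cos\phi)-\tau^2\,\frac{\kappa+\delta}2(1+\cos\phi)>0. \tag{6.1}$$

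Next choose $T$, then an integer $W\ge2$, and then $\varsigma>0$, such that

$$\Gamma:=T-1-\tau(T+1)>0,\qquad\delta\Gamma^2\ge2AT, \tag{6.2}$$

$$AT\tau^W<\varepsilon,\qquad T\tau^W\le\tfrac12, \tag{6.3}$$

$$\varsigma A(T+A/\delta)\le\tfrac12\varepsilon\tau^W,\qquad\varsigma(T+1)\le\tfrac14. \tag{6.4}$$

Let $m>d+W$; none of the constants above depends on $m$. We identify $\Re^{md}$ with the $d\times m$ matrices under the Frobenius inner product. Then $F(x)=Mx$ is the linear mapping with matrix $\mathrm{diag}(M,\dots,M)$.

Put $s_0=0$. For $k=0,1,\dots$, let $P_k$ be the orthogonal projector onto

$$U_k=\{\omega\in\Re^m\mid s_k\omega=0,\ \ \langle\omega_j,\omega\rangle=0\ \text{ for }k-W\le j<k\},$$

where negative indices are omitted, here and below. Note that $\dim U_k\ge m-d-W$. Draw $\omega_k$ uniformly from the unit sphere of $U_k$, and set

$$p_k=p\,\omega_k^T,\qquad e_k=e\,\omega_k^T,\qquad c_k=c\,\omega_k^T,\qquad s_{k+1}=s_k+\tau^kp_k .$$

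The definition of $U_k$ gives

$$s_jP_k=0\qquad\text{for }k-W\le j\le k. \tag{6.5}$$

Let $B_k$ be the closed ball with center $s_k$ and radius $T\tau^k$. By (6.2), these balls are nested. Their common point is $x^*=\lim s_k$.

Choose a $C^\infty$ function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,T]$, $0\le\chi''\le1$, and $\chi''=1$ on $[T+1,\infty)$. Put $\chi_k(y)=\tau^{2k}\chi(\tau^{-k}\|y-s_k\|)$ and

$$h_k(y)=-\langle Ms_k+\tau^ke_k,\,y-s_k\rangle+\delta\Big[\tfrac12\|y-s_k\|^2-\chi_k(y)\Big]+\eta\tau^{2k}, \tag{6.6}$$

where $(1-\tau^2)\eta=\varepsilon+\langle Mp,p\rangle+\delta/2$. Finally, define

$$S=\{y\mid h_i(y)\le0\text{ for all }i\ge0\},\qquad S_k=\{y\mid h_i(y)\le0\text{ for }0\le i\le k\}.$$

**Lemma 6.1** *For every outcome of the construction, the following statements hold.*

*(i) The functions $h_k$ are convex and $C^\infty$, and have a common Lipschitz constant.*

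*(ii) If $y\notin B_k$, or if $|\langle c_k+\tau e_{k+1},y\rangle|\le\frac12\varepsilon\tau^k$, then $h_{k+1}(y)\le h_k(y)-\frac12\varepsilon\tau^{2k}$.*

*(iii) $h_{k+1}>h_k$ on $B_{k+W}$.*

*(iv) $h_k(x^*)<0$ for all $k$, and $x^*$ is the solution of the VIP on $S$.*

**Proof.** The function $\frac12t^2-\chi(t)$ is convex, has slope in $[0,T+1]$, and equals $\frac12t^2$ near $0$. So the bracket in (6.6) is convex and smooth, vanishes at $s_k$, and has Lipschitz constant $(T+1)\tau^k$. This proves (i).

By (6.5), $s_k$ and $Ms_k$ are orthogonal to $p_k$, $c_k$ and $e_{k+1}$. Also $\langle e_{k+1},p_k\rangle=0$ and $Mp_k+\delta p_k=e_k+c_k$. Substituting $s_{k+1}=s_k+\tau^kp_k$ in (6.6), we obtain

$$h_{k+1}(y)-h_k(y)=-\tau^k\langle c_k+\tau e_{k+1},y-s_k\rangle-\varepsilon\tau^{2k}-\delta\big[\chi_{k+1}(y)-\chi_k(y)\big]. \tag{6.7}$$

On $B_k$ we have $\chi_k=0\le\chi_{k+1}$, and (ii) follows for $y\in B_k$.

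Let $y\notin B_k$, so that $t=\tau^{-k}\|y-s_k\|>T$. We have $\|y-s_{k+1}\|\ge(t-1)\tau^k$, and $\frac12(t'-T-1)_+^2\le\chi(t')\le\frac12(t'-T)_+^2$ for all $t'\ge0$. Therefore

$$\chi_{k+1}(y)-\chi_k(y)\ge\frac{\tau^{2k}}2\big[(t-T+\Gamma)^2-(t-T)^2\big]\ge\frac{\Gamma^2}{2T}\,t\,\tau^{2k}\ge\frac A\delta\,\tau^k\|y-s_k\|,$$

where we used $\Gamma\le T$ and (6.2). With (6.7), this completes the proof of (ii).

If $y\in B_{k+W}$, then $\chi_k(y)=\chi_{k+1}(y)=0$, and $y-s_k$ is within $T\tau^{k+W}$ of $\sum_{j=k}^{k+W-1}\tau^jp_j$. The vectors $\omega_j$ in this sum are orthonormal. So (6.1), (6.3) and (6.7) give

$$h_{k+1}(y)-h_k(y)\ge(\varepsilon-AT\tau^W)\tau^{2k}>0,$$

which is (iii).

Finally, $h_k(y)\to-\langle Mx^*,y-x^*\rangle$ for each $y$. By (iii), $h_k(x^*)$ increases strictly to $0$, so $x^*\in S$. For $y\in S$ the limit gives $\langle Mx^*,y-x^*\rangle\ge0$. The solution is unique since $M$ is positive definite. □

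Let $\mathcal A_k$ be the $\sigma$-field generated by the seed and $\omega_0,\dots,\omega_{k-1}$. Put

$$\pi_m=\frac{W+2}{\varsigma^2(m-d-W)} .$$

**Lemma 6.2** *Let $x$ and $z$ be $\mathcal A_k$-measurable points. There is an event $\mathcal E_k(x,z)\in\mathcal A_{k+W+1}$, of conditional probability at least $1-\pi_m$ given $\mathcal A_k$, on which*

*(i) the replies to the query $z$ for $S$ and for $S_k$ coincide;*

*(ii) $\|x-x^*\|\ge\frac14\tau^k$.*

**Proof.** The point $y=\Pi_{S_k}(z)$ is $\mathcal A_{k+1}$-measurable. Let $\mathcal E_k(x,z)$ be the event that

$$\|x\omega_k\|\le\varsigma\|xP_k\|,\qquad\|z\omega_k\|\le\varsigma\|zP_k\|,\qquad\|y\omega_j\|\le\varsigma\|yP_j\|\quad(k<j\le k+W). \tag{6.8}$$

For an $\mathcal A_j$-measurable matrix $X$, the conditional mean of $\|X\omega_j\|^2$ given $\mathcal A_j$ is $\|XP_j\|^2/\dim U_j$. The probability bound follows from Markov's inequality. Now assume (6.8).

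We claim that

$$h_{j+1}(y)\le h_j(y)-\tfrac12\varepsilon\tau^{2j}\qquad\text{for all }j\ge k. \tag{6.9}$$

If $y\notin B_k$, this follows from Lemma 6.1(ii). So let $y\in B_k$. By (6.5),

$$\|yP_j\|=\|(y-s_k)P_j\|\le T\tau^k,\qquad k\le j\le k+W. \tag{6.10}$$

For $i\le k-W$, Lemma 6.1(iii) gives $h_i(y)<h_{i+1}(y)\le0$, so these constraints are inactive. By Lemma 6.1(iv), $S_k$ satisfies Slater's condition. Also $\nabla\chi_i(y)=0$ for $i\le k$. Hence there are $\lambda_i\ge0$ with

$$z-y=\sum_{k-W<i\le k}\lambda_i\big[-Ms_i-\tau^ie_i+\delta(y-s_i)\big].$$

Put $\Lambda=1+\delta\sum_i\lambda_i$. Multiplying on the right by $P_k$, we get

$$zP_k=\Lambda\,yP_k-\lambda_k\tau^ke_k .$$

By (6.10), this implies $\|zP_k\|\le\Lambda(T+A/\delta)\tau^k$. Since $\langle c_k,e_k\rangle=0$, it also implies $\Lambda\langle c_k,y\rangle=\langle c_k,z\rangle$. So (6.8) yields

$$|\langle c_k,y\rangle|\le\varsigma\|c\|(T+A/\delta)\tau^k .$$

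Combining this with (6.8), (6.10) and (6.4), we have

$$|\langle c_j+\tau e_{j+1},y\rangle|\le\varsigma A(T+A/\delta)\tau^k\le\tfrac12\varepsilon\tau^j,\qquad k\le j<k+W.$$

By Lemma 6.1(ii), (6.9) holds for these $j$. In particular $h_{k+1}(y)<h_k(y)$, so $y\notin B_{k+W}$ by Lemma 6.1(iii). Then Lemma 6.1(ii) gives (6.9) for $j\ge k+W$ as well.

From (6.9), $h_j(y)\le-\frac12\varepsilon\tau^{2k}$ for all $j>k$. By Lemma 6.1(i), the sets $S$ and $S_k$ coincide near $y$ and have the same active constraints at $y$. Since $y\in S\subseteq S_k$, we have $y=\Pi_S(z)$. This proves (i).

For (ii), note that $\langle s_{k+W},p_k\rangle=\tau^k$. So $\langle x^*,p_k\rangle\ge\frac12\tau^k$ by (6.3). Suppose that $\|x-x^*\|<\frac14\tau^k$. Then $\|xP_k\|\le\|x-s_k\|\le(T+1)\tau^k$, and (6.8) and (6.4) give $\langle x,p_k\rangle\le\frac14\tau^k$. Thus $\langle x^*-x,p_k\rangle\ge\frac14\tau^k$, a contradiction. □

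**Theorem 6.1** *Let $M\in\Re^{d\times d}$ be positive definite and not a multiple of $I$, and let $0<\theta'<\tan(\phi/2)$. There are an integer $m$ and a random closed convex set $S\subseteq\Re^{md}$ with the following property. For the VIP on $S$ with $F(x)=\mathrm{diag}(M,\dots,M)x$, every local method satisfies*

$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\theta'\qquad\text{almost surely.}$$

**Proof.** Use the construction above with $\tau\in(\theta',\theta)$. Choose a positive integer $K$ with $\tau^{(K+W+1)/K}\ge\theta'$. Then choose $m$ with $2K^2(W+1)\pi_m\le1$.

We define stopping times $0=t_0<t_1<\cdots$ such that the first $iK$ replies are determined by $\mathcal A_{t_i}$. Given $t_i=t$, simulate the next $K$ steps of the method, answering them with $S_t,S_{t+1},\dots,S_{t+K-1}$ in turn. For $0\le j<K$, the $j$th simulated estimate and query are $\mathcal A_{t+j}$-measurable. Consider the $K$ corresponding events $\mathcal E_{t+j}$ of Lemma 6.2. They belong to $\mathcal A_{t+K+W}$. If they all occur, then the simulation is the true run, and we put $t_{i+1}=t+K+W$.

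The other case has conditional probability at most $K\pi_m$. In that case, discard the simulation and treat the $K$ true steps one at a time, starting at time $t+K+W$. If the true pair $(x,z)$ is known at time $t'$, test the events

$$\mathcal E_{t'}(x,z),\quad\mathcal E_{t'+W+1}(x,z),\quad\mathcal E_{t'+2(W+1)}(x,z),\ \dots$$

until one occurs. Each test takes $W+1$ time units and succeeds with conditional probability at least $\frac12$. After a success the true reply is known, and hence so is the next true pair. Let $t_{i+1}$ be the time at which the $K$th successful test ends.

Given $\mathcal A_{t_i}$, the conditional mean of $t_{i+1}-t_i$ is at most

$$K+W+K\pi_m\cdot2K(W+1)\le K+W+1,$$

and its conditional second moment is bounded by a constant. The strong law of large numbers for martingale differences gives $\limsup t_i/i\le K+W+1$ almost surely.

For $iK\le k<(i+1)K$, an event $\mathcal E_j$ with $j<t_{i+1}$ has occurred for the true pair $(x^k,z^k)$. By Lemma 6.2(ii), $\|x^k-x^*\|\ge\frac14\tau^{t_{i+1}}$. Therefore, almost surely,

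$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\tau^{(K+W+1)/K}\ge\theta' .\qquad\square$$

**Remark 6.1.** The distribution of $S$ does not depend on the method. So, given any countable family of deterministic local methods, a single set defeats them all. A local method with a bounded number of projections per iteration cannot converge superlinearly on all closed convex sets, whichever generalized Jacobian it uses. By Theorem 5.1, the constant matrix $\frac12I$ in (5.3) already gives the best R-factor per projection that can be guaranteed for all $S$ and $m$.

**Remark 6.2.** By Lemma 6.1(ii), the constraints $h_j$ with $j>k$ are redundant outside $B_k$. So near every point other than $x^*$, the set $S$ is described by finitely many smooth convex inequalities that satisfy Slater's condition. The hypotheses of [17] fail because infinitely many constraints accumulate at the solution.

## References

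[1] Y. Arjevani and O. Shamir, Oracle complexity of second-order methods for finite-sum problems, *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[2] J. Bok and J.M. Altschuler, Optimized methods for composite optimization: a reduction perspective, arXiv:2506.23756, 2025.

[3] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, 53 (1992), 99–110.

[4] P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, arXiv:1506.01556, 2015.

[5] K.E. Gustafson and D.K.M. Rao, *Numerical Range*, Springer, New York, 1997.

[6] B. Kummer, Newton's method for non-differentiable functions, in *Advances in Mathematical Optimization*, J. Guddat et al., eds., Akademie-Verlag, Berlin, 1988, 114–125.

[7] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, 26 (2016), 57–95.

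[8] M. Li, I. Lestas and M. Nagahara, First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts, arXiv:2503.13965, 2025.

[9] M. Li, Y. Zhou, X. Shen and M. Nagahara, A canonical structure for constructing projected first-order algorithms with delayed feedback, arXiv:2604.02762, 2026.

[10] P.L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis*, 16 (1979), 964–979.

[11] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *Journal of Mathematical Systems, Estimation, and Control*, 3 (1993), 301–319.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

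[14] J.M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, 78 (1997), 347–355.

[15] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Mathematical Notes*, 28 (1980), 845–848.

[16] A. Shapiro, Directionally nondifferentiable metric projection, *Journal of Optimization Theory and Applications*, 81 (1994), 203–204.

[17] D. Sun, M. Fukushima and L. Qi, A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems, in *Complementarity and Variational Problems: State of the Art*, M.C. Ferris and J.S. Pang, eds., SIAM, Philadelphia, 1997.

[18] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, 161 (2017), 307–345.

[19] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A.B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929, 2026.

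[20] B. Van Scoy, R.A. Freeman and K.M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, *IEEE Control Systems Letters*, 2 (2018), 49–54.

[21] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29 (2016).

[22] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, 92 (1997), 439–456.

[23] G. Zames and P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM Journal on Control*, 6 (1968), 89–108.
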